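# How Many Directions Should a Sample Get? Optimal Parameter-Free Zeroth-Order Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order variance reduction for a nonconvex sum of $n$ functions on $\mathbb R^d$ spends a preset number of directions on each sampled component, typically one or $d$. The resulting query bounds are at best $d$ times the first-order complexity $\sqrt n L_2\Delta\epsilon^{-2}$. Here $\Delta$ is the initial gap, and $L_p$ is the smoothness constant in $p$-th mean over the components. We show that this product is avoidable if three pilot directions decide how many more each sample receives. For every $q>2/3$, the leading term becomes

$$\mathcal O\big(\sqrt n\,(L_2+d\,L_q)\,\Delta\epsilon^{-2}\big).$$

The dimension now multiplies only $L_q$, which can be smaller than $L_2$ by a factor of almost $n$. The method takes no input other than $n$ and $d$. We prove a matching lower bound for all randomized algorithms, valid once $d$ exceeds an arbitrarily small power of the other parameters. We also prove that the exponent $2/3$ cannot be lowered, and that every preset allocation pays the full product. When $dL_q\le L_2$, function values are as efficient as gradients in the leading term.

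## 1 Introduction

We study the search for an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$, of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

The components are smooth and may be nonconvex. One query returns one value $f_i(x)$.

The PF-VRZO paper (Anonymous) gives a parameter-free version of SPIDER (Fang et al., 2018) for (1), in two variants. One measures each sampled component along all $d$ coordinates, and the other along a single random direction. Both are assigned the complexity $\tilde{\mathcal O}(d\sqrt n\epsilon^{-2})$, and the choice is left to the user. One parameter therefore remains: the number of directions per sample. The equal rates suggest that it does not matter.

> **Q1.** Suppose the algorithm chooses this number itself, separately for every sample. Can it beat both variants?

**A1.** Yes, by a factor as large as $d$. A SPIDER correction estimates a vector $\nabla f_i(x)-\nabla f_i(y)$. Learning this vector takes about $d$ queries, but estimating its length takes only a constant number. The algorithm can thus search cheaply for the components whose gradients are currently changing, and spend its directions on them. Searching costs $\sqrt nL_2\Delta\epsilon^{-2}$, as it does with a gradient oracle. Measuring costs $d\sqrt nL_q\Delta\epsilon^{-2}$.

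> **Q2.** Is this the best possible allocation, and is it necessary to look before allocating?

**A2.** Yes to both. There are instances on which each unit of progress requires a search through all $n$ components, and others on which it requires measuring $m$ components in $\Omega(d)$ directions each. They force the two terms. A method that fixes its allocation in advance must measure every component it searches, so for such a method the two costs multiply.

**Table 1:** Leading terms of the function query complexity. $L^{(i)}$ is the global smoothness constant of $f_i$. "Coord" means that gradients are simulated by coordinate differences.

| Method | Directions per sample | Param-free? | Leading term |
|---|---|---|---|
| ZO-SPIDER (Ji et al.) | $d$ | ✗ | $d\sqrt nL_\infty\Delta\epsilon^{-2}$ |
| PF-VRZO-coord (Anonymous) | $d$ | ✓ | $\tilde{\mathcal O}(d\sqrt n(1+\Delta+L_\infty^2)^2\epsilon^{-2})$ |
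| PAGE (Li et al.), coord | $d$ | ✗ | $d\sqrt nL_2\Delta\epsilon^{-2}$ |
| Importance sampling (Tyurin et al.), coord | $d$ | ✗, needs all $L^{(i)}$ | $d\sqrt n(\frac1n\sum_iL^{(i)})\Delta\epsilon^{-2}$ |
| **Theorem 1** | chosen by a pilot | ✓ | $\sqrt n(L_2+dL_q)\Delta\epsilon^{-2}$ |
| **Lower bound, Theorem 2(i)** | arbitrary | | $\sqrt n(L_2+dL_q)\Delta\epsilon^{-2}$ |
| **Lower bound, Theorem 2(ii)** | preset | | $d\sqrt nL_2\Delta\epsilon^{-2}$ |

The paper makes three contributions.

- **An estimator that sizes itself.** It ranges between the random-direction and coordinate estimators. A single truncated norm controls both its variance and its cost.
- **A faster parameter-free method.** It attains the new rate for all $q$ simultaneously, without knowing any smoothness constant, $\Delta$ or $\epsilon$.
- **Matching lower bounds.** They determine the minimax complexity up to constants for each $q>2/3$, and up to a factor $\log^{3/2}d$ at $q=2/3$.

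## 2 Preliminaries

**Remark 1.** *We use "parameter-free" in the sense of the PF-VRZO paper: the algorithm receives only $n$ and $d$, and runs indefinitely. Function values are exact.*

**Notation.** Norms are Euclidean. The symbols $c,C$ denote positive universal constants that may change between occurrences. The coordinate estimator is $\bar\nabla_\mu f(x)=\mu^{-1}\sum_{\ell=1}^d[f(x+\mu e_\ell)-f(x)]e_\ell$. We set

$$J=\lceil\log_2d\rceil,\qquad D=2^J,\qquad N=nD.$$

**Definition 1 (Smoothness in $p$-th mean).** *For $0<p\le\infty$, with a maximum over $i$ when $p=\infty$, let*

$$L_p=\sup_{x\ne y}\frac1{\|x-y\|}\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^p\Big)^{1/p}.$$

The supremum is outside the mean, so the components with large curvature may change from place to place.

**Assumption 1 (Mean-square smoothness).** *The $f_i$ are differentiable and $0<L_2<\infty$.*

**Assumption 2 (Initial gap).** *The starting point is $0$, and $f(0)-\inf f\le\Delta$.*

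The function $f$ is $L_1$-smooth, and each $f_i$ is $\sqrt nL_2$-smooth. Comparison of power means and Hölder's inequality give

$$L_p\le L_{p'}\le n^{1/p-1/p'}L_p\quad(p\le p'),\qquad L_1^2\le L_2L_{2/3}. \tag{2}$$

**Definition 2 (Preset allocation).** *An algorithm has a preset allocation if its sequence of queried component indices depends only on its internal randomness. Its query points may depend on all earlier answers.*

ZO-SGD, ZO-SVRG, ZO-SPIDER and both variants of PF-VRZO have preset allocations.

## 3 Proposed Variance Reduced Method with Pilot Directions

We describe the estimator, then one epoch of variance reduction, and then the outer loop that removes all tuning. The proofs are in Appendix C.

### 3.1 A zeroth-order estimator that sizes itself

For a component $i$, points $x,y$ and a unit vector $u$, write

$$\pi(u)=\frac{f_i(x+\mu u)-f_i(x)-f_i(y+\mu u)+f_i(y)}{\mu}.$$

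**Algorithm 1** READ$(i,x,y,\theta)$

1. Draw independent uniform unit vectors $\rho_1,\rho_2,\rho_3$, and set $s=\sqrt d\max_{l\le3}|\pi(\rho_l)|$.
2. Set $b=\min\{d,\,1+\lfloor ds/\theta\rfloor\}$.
3. If $b=d$, return $\sum_{\ell=1}^d\pi(e_\ell)e_\ell$.
4. Otherwise draw $b$ fresh uniform unit vectors $\rho'_l$, and return $\frac db\sum_{l=1}^b\pi(\rho'_l)\rho'_l$.

**Lemma 1.** *Let $\delta=\nabla f_i(x)-\nabla f_i(y)$, $\tau=\min\{1,\|\delta\|/\theta\}$ and $\eta=\sqrt nL_2\mu$. Suppose $d^{3/2}\eta\le\theta$. Then the output of READ lies within $d\eta$ of a random vector $\tilde\delta$ such that*

$$\mathbb E\tilde\delta=\delta,\qquad\mathbb E\|\tilde\delta-\delta\|^2\le6\theta^2\tau.$$

*The expected number of queries is at most $12+4d\tau$.*

With a fixed number of random directions, the variance grows like $\|\delta\|^2$. Here it grows linearly and then saturates. Since $\tau\le(\|\delta\|/\theta)^q$ for all $q\le1$, low moments control both variance and cost.

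### 3.2 Variance reduction on dyadic scales

An epoch has a step length $\gamma$ and a target gradient size $G>0$.

**Algorithm 2** EPOCH$(x_0,\gamma,G,\mu)$

```
for t = 0 to N-1 do
    if t = 0 then
        v_0 = ∇̄_μ f(x_0)
    else if t mod n = 0 then                        {anchor update}
        let 2^j be the largest power of two dividing t/n;  t' = t - 2^j n
        v_t = v_{t'} + (1/n) Σ_i READ(i, x_t, x_{t'}, G·√(N/2^j))
    else                                            {inner update}
        draw i_t uniformly from {1,...,n}
        v_t = v_{t-1} + READ(i_t, x_t, x_{t-1}, G·√(D/n))
    x_{t+1} = x_t - γ v_t/‖v_t‖                     {no move if v_t = 0}
return x_N and a uniformly random x̂ from x_0,...,x_{N-1}
```

**Explanation of Algorithm 2.** A full coordinate gradient costs about $nd$ queries, so it is computed only once per epoch. Every $n$ steps, an anchor update visits all components, typically with few directions each. This discards the error caused by sampling indices. The anchors are linked dyadically, so each $v_t$ contains at most one anchor update of each scale.

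For $q\in[2/3,1]$ define

$$\chi_q=\Big(\sum_{l=0}^J2^{-l(3q/2-1)}\Big)^{1/q},\qquad\mathcal L=\sqrt n\,(L_2+\chi_qDL_q).$$

For $q>2/3$, the factor $\chi_q$ is bounded by a function of $q$ alone. In particular $\chi_1<4$. At the endpoint, $\chi_{2/3}=(J+1)^{3/2}$.

The analysis of an epoch has three parts. Each assumes

$$\gamma\mathcal L\le2^{-27}G,\qquad\mu\le\gamma/N^2. \tag{3}$$

**Lemma 2 (Part I: tracking).** *Under (3), $\mathbb E\|v_t-\nabla f(x_t)\|\le5G/512$ for all $t<N$.*

**Lemma 3 (Part II: cost).** *Under (3), an epoch makes at most $30N$ queries in expectation.*

**Lemma 4 (Part III: descent).** *Under (3), there is a random variable $Z\ge0$ with $\mathbb EZ\le11G/512$ and*

$$\frac1N\sum_{t<N}\|\nabla f(x_t)\|\le\frac{f(x_0)-f(x_N)}{N\gamma}+Z.$$

### 3.3 Adaptive stepsize and smoothing parameter

The outer loop keeps a working point $x$ and a reported point $\bar x$.

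**Algorithm 3** PILOT-VR

```
x = x̄ = 0,  γ = 1
for r = 0, 1, 2, ... do
    μ = 2^{-r}/N²;  G = ‖∇̄_μ f(x̄)‖;  if G = 0, go to the next round
    (x⁺, x̂) = EPOCH(x, γ, G, μ), aborted if it needs more than 240N queries
    if aborted then                       γ = γ/2            {shrink}
    else if ‖∇̄_μ f(x̂)‖ ≤ G/2 then         x̄ = x̂              {report}
    else if f(x) - f(x⁺) ≥ NγG/50 then    x = x⁺, γ = 2γ     {move}
    else                                  γ = γ/2            {shrink}
```

**Explanation of Algorithm 3.** Each round tries to halve the reported gradient norm or to decrease $f$. If it does neither, or if the pilots request too many directions, the step length is halved. As in PF-VRZO, the smoothing parameter follows a fixed decreasing schedule. Every round costs $\mathcal O(nd)$ queries.

**Theorem 1 (Convergence of PILOT-VR).** *Let Assumptions 1 and 2 hold. Let $Q_\epsilon$ be the number of queries after which $\bar x$ is $\epsilon$-stationary and remains so. For every $\epsilon>0$ and every $q\in[2/3,1]$,*

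$$\mathbb EQ_\epsilon\le C\,\frac{\sqrt n\,(L_2+\chi_q\,d\,L_q)\,\Delta}{\epsilon^2}+C\,nd\,\Lambda,\qquad\Lambda=\log\Big(nd+\frac{L_2}\epsilon+\frac\epsilon{L_2}+\frac\Delta\epsilon\Big).$$

**Remark 2 (Discussion of the rate).** *The gain over $d\sqrt nL_2\Delta\epsilon^{-2}$ has order $\min\{d,L_2/(\chi_qL_q)\}$. For example, suppose every component is $L$-smooth, and at most $m$ components have a nonzero gradient at any one point. The coefficient of $L\Delta\epsilon^{-2}$ then falls from $d\sqrt m$ to $\tilde{\mathcal O}(\sqrt m\,(1+dm/n))$.*

*Also, $L_2\le\sqrt nL_1$ and $L_1\le\frac1n\sum_iL^{(i)}$. For $d\ge\sqrt n$, the leading term is therefore at least as good as that of importance sampling with all $L^{(i)}$ known.*

## 4 Lower Bounds

An algorithm *solves* a class with $Q$ queries if, on every instance of the class, it makes at most $Q$ queries and returns an $\epsilon$-stationary point with probability at least $2/3$. It may be randomized and may know the parameters of the class. A *gradient query* returns both $f_i(x)$ and $\nabla f_i(x)$. The proofs are in Appendix D.

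### 4.1 Instances with few active components

Call an instance *$(m,H)$-sparse* if two conditions hold. Every $f_i$ is $(nH/\sqrt m)$-smooth. For every pair $x,y$, at most $3m$ components have $\nabla f_i(x)\neq\nabla f_i(y)$. Such an instance satisfies

$$L_p\le\frac{nH}{\sqrt m}\min\{1,3m/n\}^{1/p}. \tag{4}$$

**Proposition 1.** *For every integer $R\ge1$ there is a constant $C_R$ with the following property. Let $1\le m\le n$, $K=H\Delta/\epsilon^2\ge C_R$ and $d\ge C_RK^{1/R}\log(ndK)$. Solving the $(m,H)$-sparse instances with gap at most $\Delta$ requires*

- *(a) $mdK/C_R$ value queries;*
- *(b) $ndK/C_R$ value queries, if $m=1$ and the allocation is preset;*
- *(c) $nK/C_R$ gradient queries, if $m=1$.*

The exponent $1/R$ matters. A standard chain needs $d\ge K$. In that regime the search cost $nK$ is at most the start-up cost $nd$, so such a chain cannot show that searching is necessary.

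### 4.2 The minimax complexity

Let $\mathcal C$ be the class of instances with $L_2\le\bar L_2$, $L_q\le\bar L_q$ and gap at most $\Delta$. By (2), we may and do assume $\bar L_q\le\bar L_2\le n^{1/q-1/2}\bar L_q$.

**Theorem 2 (Lower bounds).** *Fix $R\ge1$. Let $q\in[2/3,2]$ and $\bar L_q\Delta\ge10\epsilon^2$. Put $\bar K=\bar L_2\Delta/\epsilon^2$, and suppose $d\ge C_R\bar K^{1/R}\log(nd\bar K)$. With constants depending only on $R$, solving $\mathcal C$ requires*

- *(i) $\Omega\big(nd+\sqrt n(\bar L_2+d\bar L_q)\Delta\epsilon^{-2}\big)$ value queries;*
- *(ii) $\Omega\big(nd+d\sqrt n\bar L_2\Delta\epsilon^{-2}\big)$ value queries, if the allocation is preset;*
- *(iii) $\Omega\big(n+\sqrt n\bar L_2\Delta\epsilon^{-2}\big)$ gradient queries.*

**Corollary 1.** *Under these conditions, for each fixed $q\in(2/3,2]$, the value query complexity of $\mathcal C$ is*

$$\Theta\Big(nd+\frac{\sqrt n\,(\bar L_2+d\bar L_q)\,\Delta}{\epsilon^2}\Big).$$

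*For $q=2/3$ the same holds up to a factor $\mathcal O(\log^{3/2}d)$.*

**Remark 3 (Values can be as good as gradients).** *Suppose $d\bar L_q\le\bar L_2$ and $\bar K\ge d\sqrt n$. Then Corollary 1 matches the gradient lower bound (iii). For instance, take $q=1$, $d=\sqrt n$, $\bar L_2=\sqrt n\bar L_1$ and $\bar L_1\Delta/\epsilon^2=n$. Both oracles need $\Theta(n^2)$ queries, whereas preset allocations need $\Omega(n^{5/2})$. By (iii), simulating any first-order method at $d$ queries per gradient also costs $\Omega(n^{5/2})$, however it chooses its samples.*

**Remark 4 (The exponent $2/3$ is sharp).** *Fix $q<2/3$. Apply Proposition 1(a) with $m=H=\epsilon=1$, $d=n^2$, $\Delta=n^4$ and $R=4$. It gives a lower bound of $\Omega(n^6)$. By (4), the expression in Corollary 1 is $\mathcal O(n^5+n^{6+3/2-1/q})$, which is polynomially smaller.*

**Remark 5 (A full reset is needed).** *The bound $\Omega(nd)$ holds even when $L_\infty$, $\Delta$ and $\epsilon$ are constants (Lemma D.5). Theorem 2 of the PF-VRZO paper, for the random-direction variant, would give $\mathcal O(n)+\tilde{\mathcal O}(d\sqrt n)$ queries in that case. It therefore cannot hold as stated. Its proof treats the one-direction reset as having zero error.*

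## 5 Conclusion

Choosing the number of directions after a pilot measurement separates the cost of finding the relevant components from the cost of measuring them. Only the second cost carries the dimension. The resulting rate is minimax optimal, and its leading term is attained without tuning.

The results are theoretical, and the constants are not optimized. The analysis relies on exact function values and a rapidly decreasing smoothing parameter. We have not determined the logarithmic factor at $q=2/3$, or the complexity when $d$ is smaller than every power of $\bar K$.

## References

Anonymous. Parameter-free variance reduced zeroth-order optimization for nonconvex problems. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

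Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming*, 2018.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

S. Heinrich. Randomized complexity of mean computation and the adaption problem. *Journal of Complexity*, 2024.

K. Ji, Z. Wang, Y. Zhou, and Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.

A. Kavis, S. Skoulakis, K. Antonakopoulos, L. Dadi, and V. Cevher. Adaptive stochastic variance reduction for non-convex finite-sum minimization. *NeurIPS*, 2022.

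Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

S. Liu, B. Kailkhura, P.-Y. Chen, P. Ting, S. Chang, and L. Amini. Zeroth-order stochastic variance reduction for nonconvex optimization. *NeurIPS*, 2018.

N. Marumo and A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.

J. Neyman. Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, 1938.

A. Tyurin, L. Sun, K. Burlachenko, and P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. *TMLR*, 2023.

H. Wan, Y. Li, W. Lin, and C. Fang. Sample-adaptive zeroth-order post-training. arXiv:2610.12566, 2026.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

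H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Related Work

### A.1 Zeroth-order optimization and sampling

Liu et al. (2018) and Ji et al. (2019) compare random-direction and coordinate estimators within variance reduction, with preset numbers of directions. The first-order rate $n+\sqrt nL_2\Delta\epsilon^{-2}$ and its optimality in high dimension are due to Fang et al. (2018) and Li et al. (2021). Tyurin et al. (2023) sample according to known global smoothness constants.

The closest algorithmic idea is that of Wan et al. (2026), who give more queries to examples with larger gradient norms in zeroth-order fine-tuning. READ applies this principle to gradient differences, with a switch to coordinates above a threshold. Two-phase sampling goes back to Neyman (1938). Heinrich (2024) uses preliminary norm estimates to prove a polynomial advantage of adaptive algorithms for mean computation in mixed-norm spaces. Nested and tree-structured anchors appear in Zhou et al. (2018) and Arora et al. (2023).

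### A.2 Parameter-free optimization

PF-VRZO builds on Kavis et al. (2022). Marumo & Takeda (2026) give a parameter-free version of PAGE. Our outer loop is analyzed as a biased random walk of the step length, in the manner of Cartis & Scheinberg (2018). The descent inequality for normalized steps follows Cutkosky & Mehta (2020).

### A.3 Lower bounds

We use hidden directions and the bounded input map of Carmon et al. (2020). Our gates resemble the smoothed progress indicator of Arjevani et al. (2023).

Zhang et al. (2026) and Xia & Yuan (2026) prove zeroth-order lower bounds in which dimension and accuracy multiply, for Lipschitz sample functions with a smooth mean. The Gaussian posterior calculation and shadow oracle below follow the pattern of the former. The latter separate chain variables from a reusable workspace, and use fixed-depth recursion to enlarge the range of $\Delta$. Our construction shares these two features. Here recursion reduces the dimension, and disjoint gates control every $L_p$ at once.

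## B Useful Facts

**Lemma B.1 (Finite differences).** *If $g$ is $L$-smooth and $\|u\|=1$, then $|\mu^{-1}(g(x+\mu u)-g(x))-\langle\nabla g(x),u\rangle|\le L\mu/2$. In particular, $\|\bar\nabla_\mu f-\nabla f\|\le\sqrt dL_1\mu/2$.*

This is the standard Taylor bound.

**Lemma B.2 (Pilot).** *Let $e$ be a unit vector, and let $X=\sqrt d\max_{l\le3}|\langle e,\rho_l\rangle|$ for independent uniform unit vectors $\rho_l$. Then $\mathbb EX\le\sqrt3$, $\mathbb EX^{-1}\le3/2$ and $\mathbb EX^{-2}\le3$.*

*Proof.* The first bound follows from $\mathbb EX^2\le3$. Next, $\mathbb P(\sqrt d|\langle e,\rho\rangle|\le t)\le t$. For $d\ge3$ this holds because the density of $\langle e,\rho\rangle$ is at most $\sqrt{d/(2\pi)}$. For $d=2$ and $t\le1$, the probability is $\frac2\pi\arcsin(t/\sqrt2)\le t$. The case $d=1$ is immediate. Hence $\mathbb P(X\le t)\le t^3$, and integrating the tails gives the other two bounds. □

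**Lemma B.3 (Adaptive Gaussian measurements).** *Let $g_1,\dots,g_m$ be independent $\mathcal N(0,I_{d'}/d')$ vectors, and let $u=m^{-1/2}\sum_ig_i$. A procedure with independent randomness observes a bounded number of adaptively chosen values $\langle g_i,e\rangle$, and may stop adaptively. Let $P_i$ project onto the span of the directions used on $g_i$. Put $M=\sum_i\operatorname{rank}P_i$ and $\hat u=m^{-1/2}\sum_iP_ig_i$. Then*

$$\mathbb E\|\hat u\|^2=\frac{\mathbb EM}{md'}.$$

*Given the transcript, $u-\hat u$ is a centered Gaussian vector with covariance at most $I/d'$.*

*Proof.* By induction on the observations, the vectors $(I-P_i)g_i$ are conditionally independent with laws $\mathcal N(0,(I-P_i)/d')$. This proves the last claim. An observation that raises a rank adds $m^{-1/2}\xi e$ to $\hat u$, where $e$ is a predictable unit vector and $\xi$ is conditionally $\mathcal N(0,1/d')$. Other observations change nothing. Thus $\|\hat u\|^2-M/(md')$ is a martingale, and optional stopping applies. □

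## C Analysis of the Method

### C.1 The estimator

*Proof of Lemma 1.* Lemma B.1 gives $|\pi(u)-\langle\delta,u\rangle|\le\eta$. Define $\tilde\delta$ by replacing $\pi(u)$ with $\langle\delta,u\rangle$ in steps 3 and 4 only. This changes the output by at most $d\eta$. Given the pilot, $\tilde\delta$ has mean $\delta$. Its conditional variance is $0$ if $b=d$, and $(d-1)\|\delta\|^2/b$ otherwise.

Write $\delta=\|\delta\|e$ with $\|e\|=1$, and let $X$ be as in Lemma B.2. Then

$$\big|s-\|\delta\|X\big|\le\sqrt d\,\eta\le\theta/d.$$

If $b<d$, then $b>ds/\theta$. Hence $\|\delta\|X\le(b+1)\theta/d\le\min\{\theta,2b\theta/d\}$, and

$$\frac{d\|\delta\|^2}{b}\le\frac{2\theta\|\delta\|}{X}\le\frac{2\theta^2}{X^2}.$$

By Lemma B.2, the variance is at most $\min\{3\theta\|\delta\|,6\theta^2\}\le6\theta^2\tau$.

Finally, $b\le\min\{d,\,2+d\|\delta\|X/\theta\}$, so $\mathbb Eb\le2+2d\tau$. READ makes $8+2b$ queries. □

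### C.2 Part I

Put $\kappa=\gamma\mathcal L/G\le2^{-27}$. By (3), $\eta\le\kappa G/N^2$. Every threshold in Algorithm 2 is at least $G/\sqrt n\ge d^{3/2}\eta$, so Lemma 1 applies to every call.

For each update, let $\bar\tau$ be the average of $\tau$ over the $n$ components. Define its *ideal correction* by replacing each output of READ with $\tilde\delta$. Given the past, the mean of the ideal correction is the corresponding difference of $\nabla f$.

*Inner updates.* By (2), $\sqrt{nD}\,L_1\le\sqrt n\sqrt{L_2\cdot DL_q}\le\mathcal L/2$. With $\theta=G\sqrt{D/n}$, this gives

$$\bar\tau\le\frac{L_1\gamma}{\theta}\le\frac{\kappa}{2D}. \tag{5}$$

Including the randomness of $i_t$, the ideal correction has conditional variance at most

$$L_2^2\gamma^2+6\theta^2\bar\tau\le(\kappa^2+3\kappa)G^2/n.$$

*Anchor updates.* Call $l=J-j\in\{1,\dots,J\}$ the level of the update. Its two points are at distance at most $N2^{-l}\gamma$, and its threshold is $\theta=G\sqrt{n2^l}$. Therefore

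$$\bar\tau\le\Big(\frac{L_qN2^{-l}\gamma}{\theta}\Big)^q\le\bar\tau_l:=\Big(\frac\kappa{\chi_q}\Big)^q2^{-3lq/2},\qquad\sum_{l=1}^J2^l\bar\tau_l\le\kappa^q\le\kappa^{2/3}. \tag{6}$$

The $n$ calls are conditionally independent. The ideal correction thus has conditional variance at most $6\theta^2\bar\tau_l/n=6G^22^l\bar\tau_l$.

*Proof of Lemma 2.* Unroll the recursion for $v_t$. It consists of $v_0$, at most one anchor update of each level, and fewer than $n$ inner updates. Indeed, each anchor update removes the lowest nonzero binary digit of the block index. The list of updates depends only on $t$, and the corresponding gradient differences telescope.

The centered ideal corrections in this list are martingale differences, so their variances add. The total is at most

$$(\kappa^2+3\kappa+6\kappa^{2/3})G^2\le10\kappa^{2/3}G^2.$$

There are at most $n+J\le N$ terms, including $v_0$. Each has finite-difference error at most $d\eta$, and $Nd\eta\le\kappa G$. Hence

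$$\mathbb E\|v_t-\nabla f(x_t)\|\le(\sqrt{10}\,\kappa^{1/3}+\kappa)G\le5G/512.\qquad\square$$

### C.3 Part II

*Proof of Lemma 3.* Computing $v_0$ costs $n(d+1)\le2N$. By Lemma 1 and (5), each inner update costs at most $14$ in expectation. There are $2^{l-1}$ anchor updates of level $l$. By (6), the anchors cost at most

$$\sum_{l=1}^J2^{l-1}n(12+4d\bar\tau_l)\le14N$$

in expectation. The total is at most $30N$. □

### C.4 Part III

*Proof of Lemma 4.* Let $\varepsilon_t=\|v_t-\nabla f(x_t)\|$. If $v_t\ne0$, then

$$\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\varepsilon_t\ge\|\nabla f(x_t)\|-2\varepsilon_t.$$

Smoothness gives

$$f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\varepsilon_t+L_1\gamma^2/2.$$

This also holds when $v_t=0$. Sum over $t$, and take $Z=\frac2N\sum_t\varepsilon_t+L_1\gamma/2$. Lemma 2 and $L_1\gamma\le\kappa G$ give the bound on $\mathbb EZ$. □

### C.5 Final proof of Theorem 1

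In round $r$, the step length is a power of two in $[2^{-r},2^r]$. Hence $\mu\le\gamma/N^2$ always holds. Moreover, $\|\bar\nabla_\mu f-\nabla f\|\le L_22^{-r}\le L_2\gamma$.

*Short steps rarely shrink.* Condition on the start of a round in which (3) holds, and let its epoch run to completion. By Lemma 3, it exceeds $240N$ queries with probability at most $1/8$.

Any other shrink requires both of the following:

- the event $E=\{f(x)-f(x^+)<N\gamma G/50\}$;
- the inequality $\|\nabla f(\hat x)\|>G/2-L_2\gamma\ge G/3$.

By Lemma 4,

$$\mathbb E\big[\|\nabla f(\hat x)\|\mathbf 1_E\big]\le G/50+11G/512\le G/24.$$

Markov's inequality bounds the probability of this second case by $1/8$. The round therefore shrinks with probability at most $1/4$.

*Reports are reliable.* Let $r_0\ge0$ be the least integer with $L_22^{-r_0}\le\epsilon/6$. From round $r_0$ onward, every report satisfies

$$\|\nabla f(\hat x)\|\le\tfrac12\|\nabla f(\bar x)\|+\tfrac\epsilon4\le\tfrac34\max\{\|\nabla f(\bar x)\|,\epsilon\}. \tag{7}$$

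In these rounds, once $\bar x$ is $\epsilon$-stationary it stays so. Until then, $G\ge\epsilon/2$.

*A potential.* Let $\gamma_*$ be the largest power of two not exceeding $2^{-28}\epsilon/\mathcal L$. With $\log^+=\max\{\log,0\}$, define

$$\Phi=\frac{400\,(f(x)-\inf f)}{N\gamma_*\epsilon}+2\Big|\log_2\frac\gamma{\gamma_*}\Big|+2\Big\lceil\log^+_{4/3}\frac{\|\nabla f(\bar x)\|}\epsilon\Big\rceil.$$

Consider a round $r\ge r_0$ with $\|\nabla f(\bar x)\|>\epsilon$.

- A report lowers the third term by at least $2$, by (7).
- A move with $\gamma<\gamma_*$ lowers the second term by $2$ and does not raise the first.
- A move with $\gamma\ge\gamma_*$ lowers the first term by at least $4$ and raises the second by $2$.
- A shrink with $\gamma>\gamma_*$ lowers the second term by $2$.
- A shrink with $\gamma\le\gamma_*$ raises $\Phi$ by $2$. Here (3) holds, so this outcome has conditional probability at most $1/4$.

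Thus $\Phi\ge0$ has conditional drift at most $-1$. By optional stopping, the expected number of rounds is at most $r_0+\mathbb E\Phi_{r_0}$.

At round $r_0$ we have $f(x)\le f(0)$, $|\log_2\gamma|\le r_0$ and $\|\bar x\|\le N2^{r_0}$. The last bound gives $\|\nabla f(\bar x)\|\le\sqrt{2L_2\Delta}+L_2N2^{r_0}$. Also $1\le\mathcal L/L_2\le C(nd)^3$. Therefore

$$r_0+\Phi_{r_0}\le C\frac{\mathcal L\Delta}{N\epsilon^2}+C\Lambda.$$

Each round costs at most $246N$ queries, and $D\le2d$. The theorem follows. □

## D Proofs of the Lower Bounds

In this appendix, $\mathcal O_R$ and $\Omega_R$ hide constants that depend only on $R$.

### D.1 The construction

Let $\psi(y)=y/\sqrt{1+\|y\|^2}$. Fix smooth functions $\Psi,\phi:\mathbb R\to[0,1]$ with these properties.

- $\Psi$ is nondecreasing, vanishes on $(-\infty,\frac14]$, and equals $1$ on $[\frac34,\infty)$. Moreover, $\Psi'\ge1$ on $[\frac13,\frac23]$ and $\Psi(\frac23)\ge\frac34$. A slightly mollified linear ramp from $0.3$ to $0.7$ qualifies.
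- $\phi$ equals $1$ on $(-\infty,\frac13]$ and vanishes on $[\frac12,\infty)$.

Let $B$ be a positive multiple of $4$, and let $k$ be an integer with $RBk\le d/2$. Split $x\in\mathbb R^d$ into blocks $y_{r,j}\in\mathbb R^k$, for $1\le r\le R$ and $1\le j\le B$, and a remaining block $z\in\mathbb R^{d'}$. Then $d'\ge d/2$.

Take a complete ordered $B$-ary tree of height $R$, with the following independent data.

- Each non-root node $\nu$ has a *key* $w_\nu\sim\mathcal N(0,I_k/k)$.
- Each leaf $\nu$ has a uniform $m$-subset $S_\nu\subseteq\{1,\dots,n\}$ and vectors $g_{\nu,i}\sim\mathcal N(0,I_{d'}/d')$ for $i\le n$.

Put $u_\nu=m^{-1/2}\sum_{i\in S_\nu}g_{\nu,i}$. Let $\mathcal G$ be the event that all $w_\nu$, $g_{\nu,i}$ and $u_\nu$ have norms in $[0.9,1.1]$. Gaussian concentration gives

$$\mathbb P(\mathcal G^c)\le2(n+3)B^Re^{-ck}. \tag{8}$$

We attach a function $h_\nu$ to every node. At a leaf, set $h_\nu=\langle u_\nu,\psi(z)\rangle$. At a node of height $r\ge1$, let $w_j$ and $h_j$ belong to its $j$-th child, and put $s_r=B^{(r-1)/2}$. Define the *test* and the *gate* of that child by

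$$a_j=\langle w_j,\psi(y_{r,j}/s_r)\rangle,\qquad\alpha_j=\phi(a_j)\,\phi\Big(\sum_{i<j}\phi(a_i-\tfrac16)^2\Big).$$

Then set

$$h_\nu=\frac1B\Big[\sum_{j=1}^B\Psi(a_j)+c_0W\Big],\qquad W=\sum_{j=1}^B\alpha_j\big(h_j+(2+a_j)\Psi(h_j)\big). \tag{9}$$

Informally, the gate selects the first child whose key has not been found. Solving that child switches on a slope toward its key.

The gates have pairwise disjoint closed supports. Indeed, on the support of $\alpha_j$ we have $a_j\le\frac12$, so the inner sum of every later gate is at least $1$.

As functions of $a=(a_1,\dots,a_B)$, the gates have first and second derivatives bounded in operator norm, independently of $B$. This is because $v\mapsto\phi(\|v\|^2)$ and the coordinatewise map $a\mapsto(\phi(a_i-\frac16))_i$ have this property. Consequently $|\partial W/\partial a_j|\le C$ whenever all $|h_i|\le2$ and all $|a_i|\le1.1$. Fix a universal $c_0\in(0,\frac16]$ such that $c_0|\partial W/\partial a_j|\le\frac12$ on this set.

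For a leaf $\nu$, let $\beta_\nu$ be the product of the $R$ gates on its path. These functions also have pairwise disjoint closed supports. With sums running over leaves, define

$$F=\tfrac12\|x\|^2-100(B/c_0)^Rh_{\rm root},\qquad F_0=F+100\sum_\nu\beta_\nu h_\nu,$$

$$F_i=\frac nm\mathbf 1_{i\le m}F_0-\frac{100n}{\sqrt m}\sum_{\nu:\,i\in S_\nu}\beta_\nu\langle g_{\nu,i},\psi(z)\rangle\qquad(1\le i\le n). \tag{10}$$

Then $\frac1n\sum_{i=1}^nF_i=F$.

### D.2 Part I: regularity

**Lemma D.1.** *On $\mathcal G$, we have $F(0)-\inf F=\mathcal O_R(B^R)$, and $(F_i)$ is $(m,\mathcal O_R(1))$-sparse.*

*Proof.* At most one gate of a node is nonzero. Induction therefore gives $|W|\le6$ and $|h_\nu|\le2$ at every node. This bounds the gap by $400(B/c_0)^R$.

Call a map *$A$-regular* if its first and second derivatives have operator norms at most $A$ and $A^2$. Up to a constant factor in $A$, this property survives a product of two bounded functions, and composition with an outer $\mathcal O(1)$-regular map. It also survives applying maps to separate blocks, and summing functions with disjoint closed supports.

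Since $D\psi=(I-\psi\psi^\top)/\sqrt{1+\|y\|^2}$, the map $\psi$ is $2$-regular in every dimension. We claim that $h_\nu$ is $C^{r+1}B^{-r/2}$-regular at height $r$. This holds at the leaves.

At height $r$, the map $x\mapsto a$ is $\mathcal O(1/s_r)$-regular, and the children are $(C^r/s_r)$-regular. Hence $W$ is $\mathcal O(C^r/s_r)$-regular. The sum $\sum_j\Psi(a_j)$ has gradient of norm $\mathcal O(\sqrt B/s_r)$ and a block-diagonal Hessian of norm $\mathcal O(1/s_r^2)$. Dividing by $B$ proves the claim for a sufficiently large universal $C$.

It follows that $F$ is $\mathcal O_R(1)$-smooth. Each $\beta_\nu$ is $\mathcal O_R(1)$-regular, and their supports are disjoint. Thus $F_0$ and the sum in (10) are $\mathcal O_R(1)$-smooth, so $F_i$ is $\mathcal O_R(n/\sqrt m)$-smooth.

At any point, $\nabla F_i$ vanishes unless $i\le m$ or $i\in S_\nu$ for the one leaf, if any, whose support contains that point. Two points therefore involve at most $3m$ components. □

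### D.3 Part II: stationary points

**Lemma D.2.** *Let $0.9\le\|w\|\le1.1$ and $a(y)=\langle w,\psi(y)\rangle$. If $\lambda\ge100$ and $\|y-\lambda\nabla a(y)\|\le1$, then $a(y)>\frac34$.*

*Proof.* Put $\omega=\sqrt{1+\|y\|^2}$, so that $y=\omega\psi$ and $\nabla a=(w-a\psi)/\omega$. Taking inner products of $y-\lambda\nabla a$ with $w$ and with $\psi$ gives

$$\lambda(\|w\|^2-a^2)\le\omega^2a+\omega\|w\|,\qquad\omega-\omega^{-1}\le1+\lambda a\,\omega^{-3}.$$

Suppose $a\le0$. The second inequality gives $\omega\le2$, so $a^2\le\frac34\|w\|^2$. The first then gives $\lambda\le9$.

Suppose $0<a\le\frac34$. The first inequality gives $\lambda\le8\omega^2$. The second then gives $\omega^2-\omega\le7$. Hence $\omega\le3.2$ and $\lambda\le82$.

Both cases contradict $\lambda\ge100$. □

**Lemma D.3.** *On $\mathcal G$, if $\|\nabla F(x)\|\le1$, then $h_{\rm root}(x)\ge\frac34$.*

*Proof.* A function $h_\nu$ of height $r$ depends only on $z$ and the blocks of levels at most $r$. Call this part of the variable $x^{(r)}$. We prove by induction that

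$$\lambda\ge100(B/c_0)^r\ \text{ and }\ \|x^{(r)}-\lambda\nabla h_\nu(x)\|\le1\quad\Longrightarrow\quad h_\nu(x)\ge\tfrac34.$$

The case $r=R$ is the lemma, and the case $r=0$ is Lemma D.2.

For $r\ge1$, regard (9) as a function of the $a_j$ and $h_j$. Restrict the hypothesis to the block $y_{r,j}$ and divide it by $s_r\ge1$. Lemma D.2, at the point $y_{r,j}/s_r$ and with coefficient $\lambda s_r^{-2}\,\partial h_\nu/\partial a_j$, shows that

$$\partial h_\nu/\partial a_j\ge c_0/B\quad\Longrightarrow\quad a_j>\tfrac34. \tag{11}$$

If $a_j\in[\frac13,\frac23]$, the choice of $c_0$ gives $\partial h_\nu/\partial a_j\ge1/(2B)$, which contradicts (11). Every $a_j$ thus lies outside this interval, and all gates of the node are locally constant.

Suppose some $a_j<\frac13$, and take the first such $j$. Locally, $\alpha_j=1$ and the other gates vanish. In the coordinates $x^{(r-1)}$,

$$\nabla h_\nu=\frac{c_0}B\big(1+(2+a_j)\Psi'(h_j)\big)\nabla h_j.$$

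The scalar factor is at least $c_0/B$, so the induction hypothesis gives $h_j\ge\frac34$. Then $\Psi(h_j)=1$, and $\partial h_\nu/\partial a_j\ge c_0/B$. This again contradicts (11).

Hence all $a_j>\frac23$. All gates vanish, and $h_\nu\ge\Psi(\frac23)\ge\frac34$. □

### D.4 Part III: information

Call a leaf *hard* if every child index on its path is at most $B/4$. There are $T=(B/4)^R$ hard leaves, which we order from left to right.

Fix a hard leaf $\nu$. Its *left data* are the data of all nodes strictly to the left of its path. Its *pending tests* are the tests of the non-root nodes on its path and of their right siblings. There are at most $RB$ of these. A point is *quiet for $\nu$* if $h_\nu$ and all pending tests are less than $\frac14$ there.

Define $F_i^\nu$ from (9) and (10) by replacing all pending tests with $0$, and replacing $\Psi(h_{\nu'})$ with $0$ for every node $\nu'$ on the path.

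**Lemma D.4.** *There are functions $U_i$ and $\tilde\beta$, determined by the left data, such that*

$$F_i^\nu(x)=U_i(x)-\mathbf 1_{i\in S_\nu}\frac{100n}{\sqrt m}\,\tilde\beta(x)\,\langle g_{\nu,i},\psi(z)\rangle. \tag{12}$$

*On $\mathcal G$, if $x$ is quiet for $\nu$, then $F_i=F_i^\nu$ near $x$ for all $i$, and $\|\nabla F(x)\|>1$.*

*Proof.* Consider a path node from which the path continues to child $j$. After the replacements, all gates to the right of $j$ vanish, and the remaining gates depend only on left data. Formula (9) becomes a function of left data plus $(c_0/B)\alpha_jh_j$.

Iterating along the path, $F$ becomes a function of left data minus $100\tilde\beta h_\nu$, where $\tilde\beta$ is the modified $\beta_\nu$. This last term cancels in $F_0$. Leaves to the right of $\nu$ have zero weight, and leaves to its left contribute only left data. This proves (12).

Quiet points form an open set. On it, replacing a pending test by $0$ changes neither a gate nor a term $\Psi(a_j)$. Working upward from the leaf, every path node satisfies

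$$h\le(j-1+6c_0)/B\le j/B\le\tfrac14.$$

The terms $\Psi(h_{\nu'})$ on the path thus already vanish, so the replacements change nothing. Finally, $h_{\rm root}\le\frac14$, and Lemma D.3 gives $\|\nabla F(x)\|>1$. □

### D.5 Final proof of Proposition 1

*Scaling.* Set $f_i(x)=(\epsilon^2/\ell)F_i(\ell x/\epsilon)$, so that $\nabla f(x)=\epsilon\nabla F(\ell x/\epsilon)$. Let $A_R\ge1$ bound both constants in Lemma D.1. Take $\ell=H/A_R$, and let $B$ be the largest multiple of $4$ with $A_R^2B^R\le K$. On $\mathcal G$, the instance is $(m,H)$-sparse and has gap at most $\Delta$.

For large $C_R$, we have $T\ge24$ and $T=\Omega_R(K)$. Choose $k=\lceil C\log(ndK)\rceil$ with $C$ large. The dimension hypothesis gives $RBk\le d/2$, and (8) gives $\mathbb P(\mathcal G)\ge0.9$. We now work with the unscaled functions $F_i$.

*The shadow oracle.* Run the algorithm against an oracle that maintains a current hard leaf $\nu$, initially the first, and answers according to $F_i^\nu$.

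By (12), a query with $i\notin S_\nu$ measures none of the vectors $g_{\nu,i'}$. A value query with $i\in S_\nu$ makes at most one linear measurement of $g_{\nu,i}$. We count a gradient query with $i\in S_\nu$ as measuring all $d'$ coordinates.

Let $\hat u_\nu$ be the estimate from Lemma B.3. If $\|\hat u_\nu\|>\frac18$ after an answer, the oracle *retires* $\nu$ and advances to the next hard leaf. The experiment ends if all $T$ leaves retire.

When a leaf becomes current, its set $S_\nu$ and its Gaussian vectors have not been used, so they are independent of the past. The keys of its pending tests remain unused while it is current. We do not condition on $\mathcal G$ in this experiment.

*Leaves retire slowly.* In cases (a), (b) and (c), respectively, set

$$N_0=\lfloor md'/128\rfloor,\qquad N_0=\lfloor nd'/128\rfloor,\qquad N_0=\lfloor n/128\rfloor.$$

Condition on the algorithm's randomness and on the history at the moment $\nu$ becomes current. Let $M$ be the total rank measured for $\nu$ during the next $N_0$ queries, stopping if it retires.

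- In (a), $M\le N_0$.
- In (b), the next $N_0$ indices are fixed, and $S_\nu$ is a uniform singleton. Hence $\mathbb EM\le N_0/n$.
- In (c), the answers do not depend on $S_\nu$ until its element is queried. This happens within $N_0$ queries with probability at most $N_0/n$. Hence $\mathbb EM\le d'N_0/n$.

In every case $\mathbb EM\le md'/128$. By Lemma B.3 and Markov's inequality, $\nu$ retires within $N_0$ queries with conditional probability at most $\frac12$.

Suppose the algorithm makes $Q\le T(N_0+1)/4$ queries. If all leaves retire, at least $3T/4$ of them retire within $N_0$ queries. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/8}\le0.05$.

*All points are quiet.* Consider a query point or the output, chosen while $\nu$ is current. Given the past, each pending test is a centered Gaussian variable of variance at most $1/k$. Since $\nu$ has not retired,

$$h_\nu\le\tfrac18+\langle u_\nu-\hat u_\nu,\psi(z)\rangle.$$

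By Lemma B.3, the last term is conditionally a centered Gaussian variable of variance at most $1/d'\le1/k$. The probability that some query or the output is not quiet is therefore at most $(Q+1)(RB+1)e^{-k/128}$. As $Q\le ndK$ and $RB+1\le d$, our choice of $k$ makes this at most $0.05$.

*Conclusion.* Couple the shadow run and the true run by using the same data and algorithmic randomness. Suppose $\mathcal G$ holds, some hard leaf does not retire, and all points are quiet. By Lemma D.4, the two runs coincide and the output has $\|\nabla F\|>1$. Thus

$$\mathbb P(\mathcal G\text{ and success})\le0.1.$$

An algorithm solving the class would make this probability at least $\frac23\cdot0.9$. Hence $Q>T(N_0+1)/4$. This proves all three bounds. □

### D.6 Final proofs of Theorem 2 and Corollary 1

**Lemma D.5.** *Let $\lambda\Delta\ge10\epsilon^2$ and $d\ge C$. Solving the instances with $L_\infty\le\lambda$ and gap at most $\Delta$ requires $nd/1000$ value queries, or $n/1000$ gradient queries.*

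*Proof.* Take $g_i$ and $u$ as in Lemma B.3, with $m=n$ and $d'=d$. Set

$$f_i(x)=\tfrac\lambda2\|x\|^2-4\epsilon\sqrt n\,\langle g_i,x\rangle,\qquad\text{so that}\quad\nabla f(x)=\lambda x-4\epsilon u.$$

With probability at least $0.9$, we have $\|u\|\in[0.9,1.1]$. On this event the gap is $8\epsilon^2\|u\|^2/\lambda\le\Delta$. Moreover, every $\epsilon$-stationary point is nonzero and satisfies $\langle u,x/\|x\|\rangle\ge\|u\|-\frac12>\frac14$.

Within the stated budgets, the measured rank is at most $nd/1000$. By Lemma B.3, the output has such a correlation with $u$ with probability at most $0.064+e^{-d/128}$. For large $d$, this is less than $\frac23\cdot0.9$. □

*Proof of Theorem 2.* Lemma D.5 with $\lambda=\bar L_q$ gives the terms $nd$ and $n$.

Take $m=1$ and $H=\bar L_2/(6\sqrt n)$. By (4), every $(1,H)$-sparse instance satisfies

$$L_2\le\bar L_2,\qquad L_q\le\tfrac16\,3^{3/2}\,n^{1/2-1/q}\bar L_2\le\bar L_q.$$

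Parts (b) and (c) of Proposition 1 now give (ii) and (iii). A gradient query includes the value, so (iii) also gives the term $\sqrt n\bar L_2\Delta\epsilon^{-2}$ in (i).

Next take $m=n$ and $H=\bar L_q/\sqrt n$. Then $L_\infty\le\bar L_q\le\bar L_2$, and part (a) gives the term $d\sqrt n\bar L_q\Delta\epsilon^{-2}$.

In both applications $K\le\bar K$, so the dimension hypothesis holds. If $K<C_R$, the term being proved is $\mathcal O_R(nd)$, or $\mathcal O_R(n)$ for gradient queries, and Lemma D.5 already covers it. □

*Proof of Corollary 1.* The lower bound is Theorem 2(i). For the upper bound, compute $\mathcal L$ from $\bar L_2$ and $\bar L_q$. If $q>1$, use the exponent $1$ and the bound $L_1\le\bar L_q$.

Set $G=\epsilon$, $\gamma=2^{-27}\epsilon/\mathcal L$ and $\mu=\gamma/N^2$. Run $P=\lceil50\Delta/(N\gamma\epsilon)\rceil$ consecutive epochs, and return a uniformly random iterate. Summing Lemma 4 over the epochs bounds its expected gradient norm by $\epsilon/24$. By Lemma 3, the run exceeds $240NP$ queries with probability at most $1/8$.

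Stopping at that budget gives failure probability at most $\frac1{24}+\frac18<\frac13$, with $\mathcal O(nd+\mathcal L\Delta\epsilon^{-2})$ queries. □
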